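# Online Prediction with Offline Guarantees: Memory, Performance and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline method can revisit all of its data when it tunes a predictor built from $d$ features. A streaming method cannot. We show that this restriction costs almost nothing. Every distribution-free oracle inequality for the squared error that some offline method attains from $n$ i.i.d. samples can be attained in one pass over $n$ samples, with $d^2\,\mathrm{polylog}(n)$ stored numbers. The price is a polylogarithmic factor in the range of the outcomes and a negligible additive term. The offline method is a black box, the model may be misspecified, the features need only have finite variance, and the guarantee may hold in expectation or with high probability. The main tool is a sampler that turns a non-Gaussian stream into a Gaussian observation of its mean, up to an exponentially small error in total variation.

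For guarantees that hold on all exchangeable streams, the price falls to a constant and the predictor is explicit: it averages two fits computed from running sums. This gives finite-sample guarantees for maximum-likelihood and covariance-fitting smoothers, with any solver. Finally, we show that second moments alone cannot deliver distribution-free guarantees with high probability.

## 1 Introduction

Data arrive as a stream
$$\mathcal D_n=\{(\phi_1,y_1),\dots,(\phi_n,y_n)\},$$
where $\phi_i\in\mathbb R^d$ contains the features of the $i$th covariate. The task is to predict $y_{n+1}$ from $\phi_{n+1}$. A common choice is the linear smoother derived from a nominal covariance model
$$C_\lambda=\Phi\Lambda\Phi^\top+\lambda_0I,\qquad \Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d),\tag{1}$$
where $\Phi$ has rows $\phi_i^\top$.

Osama et al. (2023) point out that the usual ways of learning $\lambda$, cross-validation and maximum likelihood, are hard to run on a stream and lack finite-sample guarantees under misspecification. They use a covariance-fitting criterion that needs $O(d^2)$ memory, and derive a root-$n$ bound for bounded features. This leaves a basic question: does a learner with such a small memory have to settle for weaker guarantees than one that keeps all the data? We show that

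- every oracle inequality attainable offline on i.i.d. data is attainable online with nearly quadratic memory, up to logarithmic factors (Theorem 2, the main result);
- for exchangeable data, $O(d^2)$ running sums suffice up to a constant factor, which covers maximum likelihood and covariance fitting (Theorems 3 and 4);
- high-probability guarantees require more than the sample second moments (Theorem 5).

*Notation:* $\preceq$ is the positive semidefinite order, $U^+$ is the pseudoinverse of $U$, and $[t]_m$ is $t$ clipped to $[-m,m]$. Constants hidden in $O(\cdot)$ are universal. Four standard inequalities, (A1)–(A4), are stated in the appendix.

## 2 Problem formulation

Let $\mathcal P(m)$ be the set of distributions of $(\phi,y)$ with $|y|\le m$ and finite $\Sigma_P=\mathbb E[\phi\phi^\top]$. The out-of-sample error of a function $f$ is $R_P(f)=\mathbb E(y-f(\phi))^2$. We write $R_P(\theta)$ when $f(\phi)=\theta^\top\phi$.

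A *penalty* is any measurable function $B(\theta,\Sigma)\in[0,\infty]$ that is nondecreasing in $\Sigma$. It may depend on $n$ and $d$. It defines the benchmark
$$L_B(P)=\inf_{\theta\in\mathbb R^d}\big\{R_P(\theta)+B(\theta,\Sigma_P)\big\}.\tag{2}$$
A learner maps $n$ i.i.d. samples to a predictor $\hat y$, which need not be linear. It *attains $B$ on $\mathcal P(m)$ in expectation* if $\mathbb E R_P(\hat y)\le L_B(P)$ for all $P\in\mathcal P(m)$. Attainment with probability $1-\varepsilon$ is defined in the same way.

A penalty that is constant on a set $\Theta$ and infinite elsewhere expresses an excess-risk bound over $\Theta$. Weighted $\ell_1$-norms express root-$n$ bounds. Sparse oracle inequalities and comparisons with the best parameters in (1) also have the form (2).

A *one-pass learner* sees each sample once, and its memory is the size of the state kept between samples. It may read, and re-read, a random tape that is independent of the data. The time and scratch space used to update the state or evaluate the predictor are not counted.

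Our question is which penalties can be attained by a one-pass learner whose memory is roughly $d^2$.

## 3 Other approaches to prediction with limited memory

One line of work shows that a particular streaming method matches a particular estimator. Frostig et al. (2015), for example, match empirical risk minimization once $n$ is large relative to a condition number. Sharan et al. (2019) show that subquadratic memory can increase the number of samples needed. The closest general statement is due to Foster et al. (2018): an achievable regret bound for *adversarial* sequences that depends on additive statistics can be achieved by storing only those statistics. An i.i.d. guarantee need not have an adversarial counterpart, so this does not answer our question.

A second line proves distribution-free bounds for specific classes. These include linear predictors in expectation (Forster & Warmuth, 2002) and with high probability (Mourtada et al., 2021), and sparse predictors (Qian et al., 2024). Qian & Xu (2026) give general leave-one-out inequalities with a leading constant larger than one. We know of no earlier result that transfers an arbitrary offline guarantee to a stream.

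Our proofs borrow several ideas.

- Section 4 uses the Poisson product estimator (Beskos et al., 2006) as an auxiliary variable in a Gibbs sampler, as do Zhang & De Sa (2019). It also uses the leverage-score argument of Cohen et al. (2015), and an iteration with an approximate Hessian as in Pilanci & Wainwright (2016).
- Section 5 uses randomized outputs (Breiman, 2000) and offset Rademacher averages (Liang et al., 2015). Its condition (11) parallels the achievability condition for regret bounds in Foster et al. (2015).

## 4 Learning via synthetic data

We will run the offline method on synthetic data generated from a small state. Its guarantee applies only if those data are i.i.d. from a distribution that reflects the *population* moments. Matching the sample moments is not enough.

### 4.1 Sequential computation

**Theorem 1** *Let $k\ge D$ and $s\ge\max(1,\ln k)$ be integers. Let $w_1,w_2,\dots$ be i.i.d. in $\mathbb R^D$ with unknown mean $\beta$, and suppose that $\mathbb E[ww^\top]\preceq I$ and $\|w\|^2\le k$. There is a one-pass procedure that reads $O(ks^3)$ samples, stores $O(Ds)$ sums of samples, and returns a vector whose law is within total variation $O(e^{-s})$ of $\mathcal N(\beta,I/k)$.*

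For comparison, adding Gaussian noise to the sample mean and applying the central limit theorem of Zhai (2018) calls for at least $Dk$ samples.

**Proof 1** *The procedure.* Put $K=2000Ds$ and $\ell=\lceil ks/D\rceil$, so that $2000ks^2\le K\ell\le4000ks^2$. Let $\beta_0$ be the average of the first $ks$ samples, and put $\mu=\sqrt k(\beta-\beta_0)$. A *token* is formed from $\ell$ fresh samples:
$$v=\frac{\sqrt k}{K\ell}\sum_{j=1}^{\ell}(w_j-\beta_0)=\tilde v+\frac{\mu}{K}.$$
Here $\tilde v$ is centered and independent of $\beta_0$.

Fix an odd $C^2$ function $\psi$ with $\psi(t)=t$ for $|t|\le\frac14$, and with $|\psi|\le\frac12$, $0\le\psi'\le1$ and $|\psi''|\le4$. For example, take $\psi'(t)=\cos^2(\pi(|t|-\frac14))$ for $\frac14\le|t|\le\frac34$, and $\psi'=0$ beyond.

Start from $x_0\sim\mathcal N(0,I)$ and repeat the following for $t=0,\dots,6s-1$.

1. Form a Poisson$(2K)$ number of tokens. Keep each in a new list $\omega$ with probability $(1+\psi(x_t^\top v))/2$.
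2. Draw $x_{t+1}$ from the density proportional to
$$e^{-\|x\|^2/2}\prod_{v\in\omega}\big(1+\psi(x^\top v)\big).\tag{3}$$

Return $\beta_0+x_{6s}/\sqrt k$. Abort if a Poisson count exceeds $4K$. This has probability $O(e^{-s})$, and we analyze the chain without this cap. Each iterate is a function of $\beta_0$, the preceding list and the tape, so only two lists are needed at a time. The sample and memory bounds follow.

*Typical values.* By (A1) with $t=4s$, each of the bounds
$$\|\mu\|\le9\sqrt D,\qquad \|\tilde v\|\le\frac{9}{2000s},\qquad|\mu^\top\tilde v|\le9\|\tilde v\|$$
fails with probability at most $2e^{-4s}$. For the third, condition on $\tilde v$ and use the scalar case. For an independent $\xi\sim\mathcal N(0,I)$, the bound $|\xi^\top v|\le\sqrt{8s}\,\|v\|$ also fails with probability at most $2e^{-4s}$. When all four hold, $\|v\|\le 18/(2000s)$ and
$$|(\mu+\xi)^\top v|\le|\mu^\top\tilde v|+\frac{\|\mu\|^2}{K}+|\xi^\top v|\le\frac{81+81+51}{2000}<\frac14 .$$
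Hence $p=\Pr\{|(\mu+\xi)^\top v|>\frac14\mid\beta_0\}$ satisfies $\mathbb Ep\le8e^{-4s}$.

Now fix $\beta_0$ with $\|\mu\|\le9\sqrt D$, and let $\nu$ be the law of a token. Then
$$K\,\mathbb E v=\mu,\qquad K\,\mathbb E[vv^\top]\preceq\Big(\frac{k}{K\ell}+\frac{\|\mu\|^2}{K}\Big)I\preceq\frac{I}{16}.\tag{4}$$

*The stationary law.* Regard (3) as an unnormalized joint density of $(x,\omega)$, relative to Lebesgue measure and the Poisson process with intensity $K\nu$. By the product formula for Poisson processes, the marginal density of $x$ is
$$\rho(x)\propto\exp\big\{-\tfrac12\|x\|^2+K\,\mathbb E\psi(x^\top v)\big\}.$$
Given $x$, the list is a Poisson process $\Pi_x$ with intensity $K(1+\psi(x^\top v))\nu(dv)$, which is what step 1 produces. The procedure is therefore a Gibbs sampler with stationary law $\rho$. By (4), $-\nabla^2\ln\rho\succeq I/2$, so (A3) applies.

By (4) and Cauchy–Schwarz, $\|K\,\mathbb E[c(v)v]\|^2\le K\,\mathbb E[c(v)^2]$ for every scalar function $c$. The log-density gradients of $\mathcal N(\mu,I)$ and $\mathcal N(0,I)$ differ from $\nabla\ln\rho$ by $K\,\mathbb E[(1-\psi'(x^\top v))v]$ and $-K\,\mathbb E[\psi'(x^\top v)v]$, respectively. Thus (A3) gives
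$$\mathrm{KL}(\mathcal N(\mu,I)\,\|\,\rho)\le Kp,\qquad \mathrm{KL}(\mathcal N(0,I)\,\|\,\rho)\le K.\tag{5}$$

*Mixing.* The divergence between Poisson processes with intensities $a$ and $a'$ is $\int(a\ln(a/a')-a+a')\le\int(a-a')^2/a'$. Consequently,
$$\mathrm{KL}(\Pi_x\|\Pi_{x'})\le2K\,\mathbb E\big((x-x')^\top v\big)^2\le\tfrac18\|x-x'\|^2 .$$
Let $\rho_t$ be the law of $x_t$, and let $(x,x')$ be a $W_2$-optimal coupling of $\rho_t$ and $\rho$. Data processing, joint convexity of the divergence, and (A3) give
$$\mathrm{KL}(\rho_{t+1}\|\rho)\le\mathbb E\,\mathrm{KL}(\Pi_x\|\Pi_{x'})\le\tfrac18W_2^2(\rho_t,\rho)\le\tfrac12\mathrm{KL}(\rho_t\|\rho).$$
So $\mathrm{KL}(\rho_{6s}\|\rho)\le Ke^{-4s}$.

By (5) and Pinsker's inequality, $\rho_{6s}$ is within total variation $\sqrt{Ke^{-4s}}+\sqrt{Kp}$ of $\mathcal N(\mu,I)$. The map $x\mapsto\beta_0+x/\sqrt k$ sends the latter law to $\mathcal N(\beta,I/k)$, whatever the value of $\beta_0$. Averaging over $\beta_0$ and using $K\le2000e^{2s}$ completes the proof. ∎

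Theorem 1 needs bounded inputs of known scale. The next lemma provides them for all but a small part of any distribution.

**Lemma 1** *Let $u\in\mathbb R^D$ have finite $S=\mathbb E[uu^\top]$, and let $k,s$ be as in Theorem 1. From $O(ks^2)$ samples and with $O(D^2)$ memory, one can compute matrices $0\preceq H\preceq S_0$ with the following property. With probability $1-O(se^{-s})$, the set $E=\{u:uu^\top\preceq kH\}$ satisfies*
$$\tfrac12\,\mathbb E[uu^\top1_E]\preceq S_0\preceq8S,\qquad \Pr\{u\notin E\}\le24Ds^2/k.\tag{6}$$

**Proof** Put $E_0=\mathbb R^D$ and $J=3s+1$. For $j=1,\dots,J+1$, let $H_j$ be the average of $uu^\top1_{E_{j-1}}$ over $48ks$ fresh samples, and let $E_j=\{u:uu^\top\preceq kH_j\}$. Return $H=H_J$ and $S_0=H_J+H_{J+1}$.

Markov's inequality for $\mathrm{tr}(S^+H_1)$ gives $H_1\preceq e^{2s}S$, except with probability $e^{-s}$. Given $H_j$, put $G_j=\mathbb E[uu^\top1_{E_j}]+H_j$. The matrices $uu^\top1_{E_j}+H_j$ have mean $G_j$ and are at most $(k+1)G_j$. By (A2) on the range of $G_j$,
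$$\tfrac12G_j\preceq H_{j+1}+H_j\preceq\tfrac32G_j,$$
except with probability $2e^{-s}$. The left inequality at $j=J$ gives the lower bound on $S_0$. The right one gives $H_{j+1}\preceq\frac32S+\frac12H_j$, so both $H_J$ and $H_{J+1}$ are at most $4S$.

It remains to bound $\Pr(E_{j-1}\setminus E_j)$. Condition on $E_{j-1}$, write $\tilde u=u1_{E_{j-1}}$, and split the samples of stage $j$ into $s$ blocks of size $48k$. Let $A$ be the sum of $\tilde u\tilde u^\top$ over one block, and let $\tau=\tilde u^\top(A+\tilde u\tilde u^\top)^+\tilde u$ for a new sample. Leverage scores sum to at most $D$, so exchangeability gives $\mathbb E\tau\le D/(48k)$. If $\tau\le1/(96s)$, then $\tilde u\tilde u^\top\preceq A/(48s)\preceq kH_j$.

By Markov's inequality, used twice, each block has $\Pr\{\tau>1/(96s)\mid A\}\le6Ds/k$ with probability at least $2/3$. One such block suffices. Hence $\Pr(E_{j-1}\setminus E_j)\le6Ds/k$, except with probability $3^{-s}$. Summing over $j\le J$ proves (6). ∎

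### 4.2 Out-of-sample performance

**Theorem 2** *There is a universal constant $C$ for which the following holds. Let $B$ be a penalty and $s\ge\max(1,\ln n)$ an integer. Suppose that some learner, with unrestricted memory, attains $B$ on $\mathcal P(Cs^{5/2}m)$ from $n$ samples. Then there is a one-pass learner that reads at most $n$ samples, stores at most $Cd^2s^5$ numbers, and satisfies*
$$\boxed{R_P(\hat y)\le\inf_\theta\big\{R_P(\theta)+B(\theta,\Sigma_P)\big\}+m^2e^{-s}\qquad\text{for every }P\in\mathcal P(m).}\tag{7}$$
*If the offline guarantee holds in expectation, so does (7). If it holds with probability $1-\varepsilon$, then (7) holds with probability at least $1-Cs\varepsilon-e^{-s}$. If the features and $y/m$ are fixed-point numbers with $b$ bits, each stored number has $O(b+s)$ bits.*

**Proof 2** Rescale so that $m=1$. It suffices to prove the claim with $O(s^2e^{-s})$ in place of $e^{-s}$, since $s$ can then be replaced by a constant multiple.

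Put $D=d+1$ and $k=\lfloor n/(C_1s^4)\rfloor$ for a large constant $C_1$. If $k<\max(D,3s)$, then $n=O(ds^5)$, and we store the whole stream and run the offline learner. Otherwise we start from $f=0$ and perform $100s$ rounds. Each round reads $O(ks^3)$ fresh samples and replaces the current predictor $f:\mathbb R^d\to[-1,1]$ by a new one, $f^+$.

Condition on the earlier rounds, and write
$$r=y-f(\phi),\qquad u=(\phi,f(\phi)),\qquad S=\mathbb E[uu^\top],\qquad\tilde\theta=(\theta,-1).$$
Then $|r|\le2$ and
$$R_P(f)-R_P(\theta)=2\tilde\theta^\top\mathbb E[ru]-\tilde\theta^\top S\tilde\theta.\tag{8}$$

*Step 1: reading the stream.* Apply Lemma 1 to $u$, and condition on an outcome satisfying (6). Write $S_0=UU^\top$ with $U$ of full column rank, and put $\gamma=\mathbb E[r1_EU^+u]$.

The vector $w=r1_EU^+u/3$ satisfies $\mathbb E[ww^\top]\preceq I$ and $\|w\|^2\le k$. Thus $\|\gamma\|\le3$, and Theorem 1 yields a vector $\hat\gamma$ whose law is within $O(e^{-s})$ of $\mathcal N(\gamma,9I/k)$. If $S_0=0$, this step is empty.

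Next read $2k$ more samples, and store those with $u\notin E$ together with their positions. By (6) and a Chernoff bound, there are at most $96Ds^2$ of them, except with probability $e^{-s}$. If this or any other cap is exceeded, the round ends with $f^+=f$.

*Step 2: a synthetic distribution.* Put $q=k/n$ and $a=1/(5\sqrt q)$. With independent standard Gaussian $g$ and $\zeta$, define
$$(u^\circ,r^\circ)=\begin{cases}(u,r)\,1\{u\notin E\},\ \text{where }(\phi,y)\sim P,&\text{with probability }q,\\ (Ug,\ \gamma^\top g+12\zeta)&\text{with probability }q,\\ (0,0)&\text{otherwise.}\end{cases}$$
Set $u'=au^\circ$, $r'=25ar^\circ$ and $M=320a\sqrt{2s}=O(s^{5/2})$. Let $Q\in\mathcal P(M)$ be the law of
$$\phi'=u'_{1:d},\qquad y'=[u'_D+r']_M .$$
Since $25qa^2=1$ and $UU^+u=u$ on $E$,
$$\mathbb E[r'u']=\mathbb E[ru],\qquad \mathbb E[u'u'^\top]=\tfrac1{25}\big(\mathbb E[uu^\top1_{E^c}]+S_0\big)\preceq\tfrac12S.\tag{9}$$
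In particular, $\Sigma_Q\preceq\Sigma_P$. Clipping acts only in the second case, where $u'_D+r'$ is a centered Gaussian with standard deviation at most $320a$. The clipping error $e_0=y'-u'_D-r'$ therefore has $\mathbb Ee_0^2\le q(320a)^2e^{-s}=O(e^{-s})$.

*Step 3: simulating $n$ samples from $Q$.* Draw the $n$ cases from the tape. Except with probability $O(e^{-s})$, each of the first two cases occurs at most $2k$ times. For the $j$th occurrence of the first case, use the $j$th of the $2k$ samples if it was stored, and $(0,0)$ otherwise.

For the second case, draw the vectors $g$ as the rows of a matrix $G$. By (A4), $\|G\|\le4\sqrt k$, except with probability $e^{-s}$. Take the values $r^\circ$ to be $G\hat\gamma$ plus independent noise with law $\mathcal N(0,144I-9GG^\top/k)$. If $\hat\gamma$ were exactly Gaussian, their law given $G$ would be $\mathcal N(G\gamma,144I)$, as required.

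The simulated sample is thus within total variation $O(e^{-s})$ of $Q^{\otimes n}$, although $Q$ is unknown.

*Step 4: the update.* Run the offline learner on the simulated sample, and let $F$ be its output clipped to $[-M,M]$. Define
$$h^\circ(u)=F(au_{1:d})/a-u_D,\qquad\alpha=\mathbb E_g[g\,h^\circ(Ug)],\qquad h(u)=\begin{cases}\alpha^\top U^+u,&u\in E,\\h^\circ(u),&u\notin E.\end{cases}$$
With $\kappa=1/100$, let $f^+$ be $[f+\kappa h]_1$ rounded to the nearest multiple of $4^{-s}$.

*Step 5: progress.* We may assume $L_B(P)<\infty$, so that $L_B(Q)<\infty$ too. Fix $F$ and put $\Delta=R_Q(F)-L_B(Q)$. Write $h'=F(\phi')-u'_D=ah^\circ(u^\circ)$ and $t=\tilde\theta^\top u'$. For every $\theta$, the definition of $\Delta$ gives
$$\mathbb E[2(r'+e_0)h'-h'^2]\ge\mathbb E[2(r'+e_0)t-t^2]-B(\theta,\Sigma_Q)-\Delta .$$
Use $2e_0h'\le2e_0^2+h'^2/2$ and $2e_0t\ge-e_0^2-t^2$. By (8), (9) and the monotonicity of $B$, optimizing over $\theta$ yields
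$$\mathbb E[2r'h'-\tfrac12h'^2]\ge R_P(f)-L_B(P)-\Delta-O(e^{-s}).$$

We bound the left side case by case.

- Points set to $(0,0)$ contribute at most zero.
- The other points of the first case contribute $\mathbb E_P[(2rh-h^2/50)1_{E^c}]$.
- By Bessel's inequality, the second case contributes at most $2\gamma^\top\alpha-\|\alpha\|^2/50$.

Moreover, $\gamma^\top\alpha=\mathbb E_P[rh1_E]$, and (6) gives $\mathbb E_P[h^21_E]\le2\|\alpha\|^2$. The left side is therefore at most $\mathbb E_P[2rh-\kappa h^2]$. Since $R_P(f+\kappa h)=R_P(f)-\kappa\,\mathbb E_P[2rh-\kappa h^2]$ and clipping cannot increase the error,
$$R_P(f^+)\le(1-\kappa)R_P(f)+\kappa L_B(P)+\kappa\Delta+O(e^{-s}).\tag{10}$$

*Step 6: iteration.* For a true sample from $Q$, we have either $\mathbb E\Delta\le0$ or $\Pr\{\Delta>0\}\le\varepsilon$. The failures of Lemma 1 and of the simulation have total probability $O(se^{-s})$ per round, and $0\le R_P(f^+)\le4$ always.

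In the first case, (10) therefore holds in expectation without the $\Delta$ term and with error $O(se^{-s})$. In the second, it holds without that term with probability $1-\varepsilon-O(se^{-s})$. Iterating and using $(1-\kappa)^{100s}\le e^{-s}$ proves both claims.

Each round stores $O(1)$ sums of outer products, $O(Ds)$ sums of vectors $ru1_E$, and $O(Ds^2)$ data points. Together with the tape and the earlier rounds, these determine $f^+$. The total is $O(d^2s^3)$ numbers. Since $f$ is rounded, all the sums can be stored exactly with $O(b+s)$ bits per entry. ∎

To see what the wider outcome range costs, let $\Theta$ be star-shaped around zero. Examples are convex sets containing zero and unions of subspaces. Rescaling the outcomes shows that multiplying their range by $c\ge1$ multiplies the minimax excess risk over $\Theta$ by at most $c^2$. Taking $s=\lceil2\ln n\rceil$, the minimax excess risk with $O(d^2\ln^5n)$ memory is therefore at most $O(\ln^5n)$ times the unrestricted one, plus $m^2/n^2$.

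## 5 Learning from running sums

Theorem 2 bounds the information that must be retained. It does not bound running time. When the offline guarantee holds for all exchangeable streams, a much simpler predictor is available.

### 5.1 Two randomized fits

Put $N=n+1$, and let $P_N$ be the empirical distribution of the training and test pairs together. A learner *attains $B$ on exchangeable streams* if $\mathbb E(y_N-\hat y)^2\le\mathbb EL_B(P_N)$ for all such streams. For i.i.d. data and $B$ concave in $\Sigma$, Jensen's inequality gives $\mathbb EL_B(P_N)\le L_B(P)$.

For an $N\times d$ matrix $\Phi$ with $A=\Phi^\top\Phi$, define
$$\mathcal L(z)=\inf_\theta\big\{\|z-\Phi\theta\|^2+NB(\theta,A/N)\big\}.$$
A *solver* is any measurable map $\hat\theta(A,\Phi^\top z)$. It need not find a minimizer.

The *two-fit predictor* works as follows.

1. Replace each training outcome by a random $z_i\in\{\pm4m\}$ with mean $y_i$. Give the test point a random $z_N\in\{\pm4m\}$ with mean zero.
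2. Compute $\phi_N^\top\hat\theta(A,\Phi^\top z)$.
3. Average the results of two independent copies of steps 1 and 2, and clip the average to $[-m,m]$.

Its state is one matrix and two vectors, updated in $O(d^2)$ operations per sample.

Let $\mathrm{gap}$ be the solver's expected suboptimality, divided by $N$, when all $N$ variables $z_i$ have mean $y_i$. With $\sigma=17m$ and independent uniform signs $\epsilon_i$, consider the condition
$$\mathbb E\,\mathcal L(\mu+\sigma\epsilon)\ge N\sigma^2\qquad\text{for all }\Phi\text{ and all }\mu\in[-m,m]^N.\tag{11}$$
It says that, on average, the fitted criterion does not fall below the noise level.

**Theorem 3** *If some learner attains $B$ on exchangeable streams with $|y|\le18m$, then (11) holds. If (11) holds, then for every solver and every exchangeable stream with $|y|\le m$, the two-fit predictor satisfies*
$$\mathbb E(y_N-\hat y)^2\le\mathbb EL_B(P_N)+\mathrm{gap}.$$

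**Proof 3** Present the pairs $(\phi_i,\mu_i+\sigma\epsilon_i)$ in random order. The last sign is independent of what the learner sees, so its error is at least $\sigma^2$. This gives (11).

For the second claim, condition on the multiset of the $N$ pairs, so that the test index is uniform. Let $z$ have mean $y$ in all coordinates, and put
$$f=\Phi\hat\theta(A,\Phi^\top z),\qquad\mu_i=[\mathbb Ef_i]_m,\qquad c_i=\mathrm{Cov}(z_i,f_i).$$

When $i$ is the test index, $z_i$ has mean zero instead. This multiplies probabilities by at most $4/3$, so the average of two fits has variance at most $\frac23\mathrm{Var}f_i$. The function $\mathbb E[f_i\mid z_i]$ is affine with slope $c_i/(16m^2-y_i^2)$, so the mean moves by at most $|c_i|/(15m)$.

The function $t\mapsto(y_i-[t]_m)^2$ is $4m$-Lipschitz and becomes concave when $t^2$ is subtracted. The expected error at $i$ is therefore at most
$$(y_i-\mu_i)^2+\tfrac4{15}|c_i|+\tfrac23\mathrm{Var}f_i\le\mathbb E(y_i-f_i)^2+\tfrac4{15}|c_i|-\tfrac13\mathbb E(f_i-\mu_i)^2 .$$
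Here we used $(y_i-\mathbb Ef_i)^2\ge(y_i-\mu_i)^2+(\mathbb Ef_i-\mu_i)^2$.

Comparing $\hat\theta$ with any fixed $\theta$ and taking expectations gives
$$\mathbb E\big[\|y-f\|^2+NB(\hat\theta,A/N)\big]\le\mathcal L(y)+2\sum_i c_i+N\,\mathrm{gap},$$
where the gap is conditional on the multiset. Since $B\ge0$, the sum of the $N$ errors exceeds $\mathcal L(y)+N\,\mathrm{gap}$ by at most
$$\tfrac13\,\mathbb E\sup_\theta\Big\{\tfrac{34}{5}\xi^\top(\Phi\theta-\mu)-\|\Phi\theta-\mu\|^2-NB(\theta,A/N)\Big\},$$
where $\xi_i=\mathrm{sign}(c_i)(z_i-y_i)$.

The $\xi_i$ are independent, centered and bounded by $5m$, and the supremum is convex in $\xi$. Replacing $\xi$ by $5m\epsilon$ can thus only increase the expression. It then equals $\frac13(N\sigma^2-\mathbb E\mathcal L(\mu+\sigma\epsilon))\le0$. Dividing by $N$ and averaging over the multiset completes the proof. ∎

### 5.2 Maximum likelihood and covariance fitting

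Return to the model (1). Fix $\lambda_0=4\sigma^2\ln(2d)$, write $\Gamma=\Lambda/\lambda_0$, and fit the nonnegative diagonal matrix $\Gamma$ using the criterion
$$z^\top(I+\Phi\Gamma\Phi^\top)^{-1}z+\lambda_0\,\chi(\Gamma,A).\tag{12}$$
The choice $\chi=\ln\det(I+\Gamma A)$ gives maximum likelihood. The choice $\chi=\mathrm{tr}(\Gamma A)$ gives the convex covariance-fitting criterion of Osama et al. (2023, Eq. 11), with $\lambda_0$ held fixed and replacing their factor $\|y\|^2$. Both criteria depend on the data only through $(A,\Phi^\top z)$, up to an additive constant. Each fit returns the usual smoother for its fitted parameters.

**Theorem 4** *For either choice of $\chi$, every solver and every $P\in\mathcal P(m)$, the two-fit predictor satisfies*
$$\mathbb E(y_N-\hat y)^2\le\inf_{\theta,\Gamma}\Big\{R_P(\theta)+\frac{\theta^\top\Gamma^{-1}\theta+\lambda_0\chi(\Gamma,N\Sigma_P)+3\sigma^2}{N}\Big\}+\mathrm{gap},$$
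*where $0/0=0$, and $\mathrm{gap}$ is at most the expected suboptimality in (12) divided by $N$.*

**Proof 4** The first term in (12) equals $\min_\theta\{\|z-\Phi\theta\|^2+\theta^\top\Gamma^{-1}\theta\}$. So (12) corresponds to the penalty
$$NB(\theta,A/N)=\inf_\Gamma\{\theta^\top\Gamma^{-1}\theta+\lambda_0\chi(\Gamma,A)\}+3\sigma^2,$$
which is concave in $A$. By Theorem 3, it suffices to verify (11).

We first reduce to subset selection through a determinantal identity (cf. Mutný et al., 2020). Put $V=\Phi\Gamma^{1/2}$, and draw $T\subseteq\{1,\dots,d\}$ with probability $\det(V_T^\top V_T)/\det(I+VV^\top)$. Let $\Pi_T$ project onto the span of the columns of $\Phi$ indexed by $T$. Appending $z$ to $V$ and expanding in principal minors gives
$$\mathbb E\|(I-\Pi_T)z\|^2=\frac{\det(I+VV^\top+zz^\top)}{\det(I+VV^\top)}-1=z^\top(I+VV^\top)^{-1}z .$$
Taking traces, $\mathbb E|T|=\mathrm{tr}\{VV^\top(I+VV^\top)^{-1}\}\le\chi(\Gamma,A)$. Hence
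$$\mathcal L(z)\ge\min_T\big\{\|(I-\Pi_T)z\|^2+\lambda_0|T|\big\}+3\sigma^2 .$$

Now let $z=\mu+\sigma\epsilon$. For fixed $T$, put $\mu_\perp=(I-\Pi_T)\mu$ and
$$X_T=N\sigma^2-\|(I-\Pi_T)z\|^2=\sigma^2\|\Pi_T\epsilon\|^2-2\sigma\epsilon^\top\mu_\perp-\|\mu_\perp\|^2 .$$
Write $e^{\|\Pi_T\epsilon\|^2/4}=\mathbb E_ge^{\epsilon^\top\Pi_Tg/\sqrt2}$ for a standard Gaussian $g$, and use $\mathbb Ee^{\epsilon^\top v}\le e^{\|v\|^2/2}$. This gives
$$\mathbb Ee^{X_T/(4\sigma^2)}\le\mathbb Ee^{\|\Pi_Tg\|^2/4}\le2^{|T|/2}.$$
Therefore
$$\mathbb E\max_T(X_T-\lambda_0|T|)\le4\sigma^2\ln\sum_T\Big(\frac{\sqrt2}{2d}\Big)^{|T|}\le3\sigma^2,$$
which proves (11). ∎

Apart from $3\sigma^2/N$ and the gap, covariance fitting has excess error at most $2\sqrt{\lambda_0/N}\sum_k\sqrt{(\Sigma_P)_{kk}}\,|\theta_k|$ relative to any $\theta$. This is a root-$n$ bound that does not require bounded features. For maximum likelihood, the choice $\Gamma_{kk}=\theta_k^2/\lambda_0$ and Hadamard's inequality give
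$$\frac{\lambda_0}{N}\sum_{k:\,\theta_k\ne0}\Big[1+\ln\Big(1+\frac{N(\Sigma_P)_{kk}\theta_k^2}{\lambda_0}\Big)\Big].$$
This is a nearly $1/n$ rate under misspecification. A poor local optimum costs only its criterion gap.

### 5.3 A limit of second moments

For bounded outcomes, the offline estimator of Mourtada et al. (2021) has excess error $O(m^2(d\ln n+\ln(1/\varepsilon))/n)$ with probability $1-\varepsilon$, relative to all linear predictors. Theorem 2 carries this guarantee online, up to logarithmic factors. The three sums stored by Osama et al. (2023) cannot support it, whatever predictor is computed from them.

**Theorem 5** *Let $d=1$. There is a constant $\varepsilon_0>0$ such that the following holds for all large $n$. For every learner that sees only $\sum\phi_i^2$, $\sum\phi_iy_i$ and $\sum y_i^2$, some finitely supported $P\in\mathcal P(1)$ has*
$$\Pr\big\{R_P(\hat y)\ge\inf_\theta R_P(\theta)+1/96\big\}\ge\varepsilon_0 .$$

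**Proof 5** Let $P_0$ be uniform on $(1,1)$, $(1,0)$ and $(0,0)$. Its regression function is $\phi/2$, so $\hat y(1)\ge3/4$ implies an excess error of at least $1/24$.

Let $P_1$ produce $(1,1)$ with probability $1/3$, an outlier $(\sqrt J,0)$ with probability $1/(32n)$, and $(0,0)$ otherwise. Here $J\sim\mathrm{Bin}(n,1/3)$. The coefficient $\theta=1$ has error $1/96$. Thus $\hat y(1)\le3/4$ implies an excess error of at least $1/48-1/96=1/96$.

Let $n_1$ and $n_2$ count the points $(1,1)$ and $(1,0)$. Under $P_0$, the three sums are $(n_1+n_2,n_1,n_1)$. Under $P_1$, exactly one outlier occurs with probability bounded away from zero, and the sums are then $(n_1+J,n_1,n_1)$.

By Stirling's formula, both laws give probability at least $c/n$, for a universal $c>0$, to every triple $(i+j,i,i)$ with $|i-n/3|\le\sqrt n$ and $|j-n/3|\le\sqrt n$. They therefore share a component of constant mass. On that component, one of the two events for $\hat y(1)$ has conditional probability at least $1/2$. ∎

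## 6 Conclusion

For squared-error prediction from $d$ features, nearly quadratic memory suffices for every distribution-free oracle inequality of the form (2), up to logarithmic factors. For exchangeable streams, two randomized fits from running sums suffice up to a constant factor. This gives maximum-likelihood and covariance-fitting smoothers finite-sample guarantees under misspecification.

Theorem 2 transfers the guarantee of an offline method, but it does not reproduce that method's predictions or reduce its running time. Whether its logarithmic factors can be removed, and whether second moments alone suffice for i.i.d. guarantees in expectation, remain open.

## A Appendix: Standard inequalities

**(A1)** (Pinelis, 1994.) Let $X_j$ be independent centered vectors in a Euclidean space, with $\|X_j\|\le a$ and $\sum_j\mathbb E\|X_j\|^2\le V$. Then $\|\sum_jX_j\|\le\sqrt{2Vt}+2at/3$ with probability at least $1-2e^{-t}$.

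**(A2)** (Tropp, 2012.) Let $Z_1,\dots,Z_r$ be i.i.d. symmetric matrices of size at most $D$, with $0\preceq Z_j\preceq aI$ and $\mathbb EZ_j=I$. Their average lies between $I/2$ and $3I/2$ with probability at least $1-2De^{-r/(12a)}$.

**(A3)** (Bakry & Émery, 1985; Otto & Villani, 2000.) If a density $\rho$ on $\mathbb R^D$ satisfies $-\nabla^2\ln\rho\succeq I/2$, then every density $\rho'$ satisfies $W_2^2(\rho',\rho)\le4\,\mathrm{KL}(\rho'\|\rho)$. If $\rho'$ is smooth and positive, then also $\mathrm{KL}(\rho'\|\rho)\le\mathbb E_{\rho'}\|\nabla\ln(\rho'/\rho)\|^2$.

**(A4)** (Davidson & Szarek, 2001.) An $r\times D$ matrix $G$ with independent standard Gaussian entries has operator norm $\|G\|\le\sqrt r+\sqrt D+t$ with probability at least $1-e^{-t^2/2}$.
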